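\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\EF}{E_{\mathcal F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\te}{\widetilde\varepsilon}
\newcommand{\hV}{\widehat V}

\title{An Exact Covariance Filter for a Randomly Assigned Regressor:\\
Many Controls and Dependent Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

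\begin{document}
\maketitle

\begin{abstract}
Hounyo and Hwang (2026) show that, with iid assignment and a fixed number of
controls, the iid bootstrap misses the variance of the linearized least squares
score by the aggregate covariance of the treatment effects. We prove a
finite-sample identity for the score computed from the fitted residuals. It allows
any number of controls and arbitrarily dependent outcomes, and it covers
unit-level, cluster, matched-pair, stratified and complete randomization. Baseline
outcomes cancel exactly, and each treatment-effect covariance enters with a known
weight. The unweighted formula remains accurate when the controls are a vanishing
fraction of the sample. Otherwise it can have the wrong sign. We also prove a
Gaussian approximation for the score and a concentration bound for its variance
estimators. Cluster and kernel corrections then remain valid with no restriction on
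leverage, as long as their bandwidth is small relative to the residual degrees of
freedom.
\end{abstract}

\section{Introduction}

When a regressor is randomly assigned, most of the dependence in the outcomes does
not affect the limit law of its ordinary least squares (OLS) coefficient.
\citet{CHLS} (hereafter CHLS) show that what remains is the correlation of the
treatment effects $\tau_i$. \citet{HH} (hereafter HH) draw the consequences for
the bootstrap. Their main result, Theorem 4.2, compares the variance $V_n$ of the
linearized score with the target $V_n^\#$ of iid resampling. For a binary treatment
it reads
\begin{equation}\label{eq:HH}
V_n^\#-V_n=-\Delta_{\tau,n},\qquad
\Delta_{\tau,n}=\frac1n\sum_{i\ne j}\Cov(\tau_i,\tau_j).
\end{equation}
This identity concerns an infeasible score built from the true errors. It reaches
OLS through a linearization that uses iid assignment and a fixed number of
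controls, and HH leave other designs open in their Remark 4.5. We ask: \emph{what
does random assignment filter out of the score that is actually computed from the
data?}

With heterogeneous effects, each fitted residual depends on all $n$ assignments,
and with many controls this feedback is of first order. The answer is nevertheless
exact. Let $M$ be the residual maker for $K<n$ controls, and multiply each centered
assignment by its null-imposed residual. Under iid assignment, and conditionally on
the controls, this score satisfies
\begin{equation}\label{eq:intro}
\boxed{\;V_n^\#-V_n=-\Delta_{M,n},\qquad
\Delta_{M,n}=\frac{n}{(n-K)^2}\sum_{i\ne j}
\bigl(M_{ii}M_{jj}+M_{ij}^2\bigr)\Cov(\tau_i,\tau_j).\;}
\end{equation}
There is no remainder, and the regression need not be correctly specified. Two
feasible scores are uncorrelated whenever the two treatment effects are, however
many controls have been fitted. A variance estimator clustered on the groups that
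share treatment effects is therefore exactly unbiased, with no leave-out or
degrees-of-freedom adjustment. The case $M=I$ gives the HH identity.

The weights in \eqref{eq:intro} can change the conclusion. Formula \eqref{eq:HH}
remains accurate if $K=o(n)$. For every limit of $K/n$ in $(0,1/2]$, we give an
example in which it predicts a conservative test and the test over-rejects.

\paragraph{Scope of the assignment design.}
Theorem~\ref{thm:filter} allows any design made of independent blocks, with
arbitrary dependence inside a block. This includes cluster assignment and matched
pairs. Theorem~\ref{thm:count} gives the exact filter \emph{within} a fixed-count
stratum, and so covers complete randomization and stratified randomization with
strata of any size. Sequential assignment rules and rerandomization of the whole
sample are not treated.

\paragraph{From variances to tests.}
Given the potential outcomes, we bound the distance of the feasible score from a
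normal law and the variance of its variance estimator. These bounds do not restrict
dependence across units. Combined with conditions of the CHLS type, they extend the
HH size formula and dependence correction from fixed $K$ to every sequence with
$n-K\to\infty$. Leverages may tend to one. If $n-K$ stays bounded, the variance
cannot be estimated consistently. A further correction handles effects that vary
with the controls in an unknown way.

\paragraph{Relation to many-control and design-based inference.}
\citet{CJN}, \citet{KSS} and \citet{Jochmans} obtain robust variances with $K$
proportional to $n$. They rely on an approximately correct outcome model, on
independence across units or clusters, and on leverage bounded away from one (below
one half in the first paper). \citet{MSJ} study null-imposed quadratic forms with
many controls and a jackknife variance, including a design-based version, for data
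that are independent across clusters. \citet{ZDZW} allow unknown error correlation,
but their errors do not respond to the regressor. \citet{LYW} give asymptotic
finite-population inference for a debiased estimator under complete randomization
with $K$ proportional to $n$. \citet{KR} give exact Neyman-type variance formulas
for Horvitz--Thompson estimators under general designs, and treat regression by
linearization. To our knowledge, none of these papers contains an exact filter for
the OLS score, or covers correlated effects together with leverage tending to one.

Several of our tools have precedents. The calculation behind
Theorem~\ref{thm:filter} is a discrete relative of the second-order Stein formula
\citep{BZ}. The factor $M_{ii}M_{jj}+M_{ij}^2$ occurs in the cross-fit variance
estimator of \citet{MS}, and the weights in \eqref{eq:plus} adapt their device.
With an intercept as the only control, Theorem~\ref{thm:count} reduces to the
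formula of \citet{Neyman}. Normal limits for degenerate quadratic forms are due to
\citet{deJong}; see \citet{DP} for rates. Comparing low-degree polynomials under
fixed-count and independent sampling is the subject of \citet{FM}. We prove the
versions that we need.

Section~\ref{sec:setup} defines the score. Sections~\ref{sec:filter}
and~\ref{sec:count} state the identities, Section~\ref{sec:gauss} the Gaussian
approximation, and Section~\ref{sec:tests} the results on tests. All proofs are in
the Appendix.

\section{Setup and inferential target}\label{sec:setup}

Let $\F$ be the $\sigma$-field generated by the controls, the design and all
potential outcomes, and write $\EF$ and $\Var_\F$ for conditional moments. The
units $i=1,\dots,n$ are partitioned into assignment blocks, indexed by $g$ and $h$.
Block subscripts select subvectors and submatrices. We write $|\cdot|$ for the
Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius
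norms.

The assignment vector $D$ has known mean $\pi=\EF D$. Put $Z=D-\pi$ and
$\Sigma=\Var_\F(D)$. Let $M$ be an $\F$-measurable symmetric matrix with
$0\preceq M\preceq I$ and nonrandom trace $r>0$. For a hypothesized value $\beta_0$,
define
\[
u=Y-\beta_0D,\qquad \te=Mu,\qquad \psi_i=Z_i\te_i,\qquad
\Psi_g=\sum_{i\in g}\psi_i,\qquad S=\sum_i\psi_i .
\]
The main case is $M=M_W=I-W(W'W)^{-1}W'$, where $W$ is an $n\times K$ matrix of
controls whose span contains $\pi$. Then $r=n-K$, and the OLS coefficient on $D$
satisfies
\[
\widehat\beta-\beta_0=S/(D'MD)
\]
exactly. Other choices of $M$ include ridge residuals and the identity matrix.

\begin{assumption}[Block randomization]\label{ass:block}
Given $\F$, the vectors $D_g$ are independent and $Y_g$ is a function of $D_g$. The
variables $Z_i$ and $Z_iM_{ij}u_j$ are square integrable, as is $Z_iu_j$ when $i$
and $j$ share a block.
\end{assumption}

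\subsection{Variance estimators and multiplier bootstraps}
A \emph{kernel} is a nonrandom positive semidefinite $n\times n$ matrix $\kappa$
whose entry $\kappa_{ij}=\kappa_{gh}$ depends only on the blocks $g\ni i$ and
$h\ni j$, with $\kappa_{gg}=1$. Define
\[
\hV_\kappa=\sum_{i,j}\kappa_{ij}\psi_i\psi_j,\qquad
m=\max_i\sum_j|\kappa_{ij}|.
\]
We call $m$ the bandwidth. Cluster estimators and Bartlett
heteroskedasticity-and-autocorrelation-consistent (HAC) estimators have this form.
Gaussian multipliers with covariance $\kappa$ give the bootstrap law
$N(0,\hV_\kappa)$, and $\kappa=I$ is the iid multiplier bootstrap. The
level-$\alpha$ test rejects when $S^2>z^2\hV_\kappa$, where
$z=\Phi^{-1}(1-\alpha/2)$. For OLS this is the $t$ test with standard error
$\hV_\kappa^{1/2}/(D'MD)$. The random denominator cancels, so nothing is
linearized.

\subsection{Heterogeneous effects}
Put $\Theta_g=\EF[u_gZ_g']$. We say that \emph{unit effects are defined} in either
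of two cases:
\begin{enumerate}[label=(\alph*),nosep]
\item $Y_i=y_i+\tau_iD_i$ with $\F$-measurable $y_i$ and $\tau_i$, as for any
binary treatment without interference;
\item blocks are singletons, $Y_i$ is any function of $D_i$, and
$\tau_i=\EF[Y_iZ_i]/\Sigma_{ii}$.
\end{enumerate}
In both cases $\Theta_g=\diag(t_g)\Sigma_{gg}$, where $t_i=\tau_i-\beta_0$. The
\emph{filter weights} are
\[
F_{ij}=B_{ii}B_{jj}+B_{ij}B_{ji},\qquad B=\Sigma M .
\]
They depend only on the design and the controls.

By $H_0$ we mean that unit effects are defined and have finite variances, that $M$
and $\Sigma$ are nonrandom, and that $E\tau_i=\beta_0$ for all $i$. This is the HH
superpopulation null, stated conditionally on the controls. We write $V=\Var(S)$.
Effects whose means vary with the controls are covered by the identities
conditional on $\F$ and by Section~\ref{sec:het}.

\section{The covariance filter for the feasible score}\label{sec:filter}

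A constant effect is the easy benchmark. Then $\te$ is $\F$-measurable under the
null, the $\Psi_g$ are conditionally independent and centered, and
$E\hV_\kappa=V$. With heterogeneous effects each $\Psi_g$ depends on every block,
but only two terms contribute to a cross moment.

\begin{theorem}[Exact covariance filter]\label{thm:filter}
Let Assumption~\ref{ass:block} hold, and put
\[
\mu_g=\tr(M_{gg}\Theta_g),\qquad \chi_{gh}=\tr(M_{gh}\Theta_hM_{hg}\Theta_g).
\]
Then $\EF\Psi_g=\mu_g$, and
\begin{equation}\label{eq:cross}
\EF[\Psi_g\Psi_h]=\mu_g\mu_h+\chi_{gh}\qquad(g\ne h).
\end{equation}
If unit effects are defined, then $\mu_g=\sum_{i\in g}B_{ii}t_i$,
$\chi_{gh}=\sum_{i\in g,j\in h}B_{ij}B_{ji}t_it_j$, and
\[
\EF[\hV_\kappa-S^2]=-\sum_{i,j}(1-\kappa_{ij})F_{ij}t_it_j .
\]
In particular, under $H_0$,
\[
\boxed{\;E\hV_\kappa-V=-\sum_{i,j}(1-\kappa_{ij})F_{ij}\Cov(\tau_i,\tau_j).\;}
\]
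\end{theorem}

Thus $\hV_\kappa$ is exactly unbiased if $\kappa_{ij}=1$ for every pair with
correlated effects. Under iid assignment with variance $\sigma_D^2$ we have
$E[Z'MZ]=\sigma_D^2r$, so the variances on the scale of $\sqrt n\,\widehat\beta$
are
\[
V_n=nV/(\sigma_D^2r)^2,\qquad V_n^\#=nE\hV_I/(\sigma_D^2r)^2 .
\]
With these definitions the theorem gives \eqref{eq:intro}.

\begin{remark}[The HH identity as a special case]
HH assume $Y_i=D_i\beta+W_i'\gamma+\lambda(D_i)'e_i$ with $Ee_i=0$ and iid
assignment, and they set $\mu_A=E[Z_i\lambda(D_i)]$. Apply
Theorem~\ref{thm:filter} to the outcome $Y-W\gamma$, with $M=\kappa=I$ and
$\beta_0=\beta$. Then $t_i=\mu_A'e_i/\sigma_D^2$ and $F_{ij}=\sigma_D^4$ for
$i\ne j$. This yields their identity
$V_n^\#-V_n=-\sigma_D^{-4}n^{-1}\sum_{i\ne j}\Cov(\mu_A'e_i,\mu_A'e_j)$.
\end{remark}

\begin{remark}[Why only the outcome is residualized]
For OLS, replacing $Z_i$ by $(MD)_i$ in $\psi_i$ leaves $S$ unchanged but destroys
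the identity. With iid assignment and a constant effect, the sum of squared scores
would have conditional mean $\sigma_D^2\sum_iM_{ii}\te_i^{\,2}$, whereas
$\Var_\F(S)=\sigma_D^2\sum_i\te_i^{\,2}$.
\end{remark}

\begin{corollary}[Range of the unweighted formula]\label{cor:range}
Let $M=M_W$.
\begin{enumerate}[label=(\roman*)]
\item If $\max_i\sum_j|\Cov(\tau_i,\tau_j)|\le C$, then
$|(r/n)^2\Delta_{M,n}-\Delta_{\tau,n}|\le2CK/n$. Hence
$\Delta_{M,n}-\Delta_{\tau,n}\to0$ when $K=o(n)$.
\item Let $\tau_i=\beta_0+\xi_i+\xi_{i-1}-\theta\xi_{i-2}$ with iid standard normal
$\xi_i$. Let $W$ consist of an intercept and indicators of the pairs $\{2j-1,2j\}$,
$j<K$. If $K/n\to k\in(0,1/2]$, then
\[
\Delta_{\tau,n}\to2-4\theta,\qquad
\Delta_{M,n}\to\frac{(1-3k/2)(2-4\theta)+k(1-\theta)/2}{(1-k)^2}.
\]
\end{enumerate}
\end{corollary}

The value $\theta=1/2$ is the cancellation design in the HH simulations. There the
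first limit is zero and the second is positive. For $\theta$ slightly above $1/2$
the limits have opposite signs. When $k=1/2$ this happens for all
$\theta\in(1/2,3/5)$.

\section{Binary treatment with fixed counts}\label{sec:count}

Let $Y_i=y_i+\tau_iD_i$ with binary $D_i$. In stratum $g$, of size $n_g$, a
uniformly random set of $n_{g1}=n_gp_g$ units is treated and the other $n_{g0}$
units are controls. Strata are independent, and $q_g=p_g(1-p_g)$.
Theorem~\ref{thm:filter} applies with strata as blocks. It is uninformative for a
single stratum, however, because then $\hV_\kappa=S^2$. We need a filter that works
inside a stratum.

Call a stratum \emph{replicated} if $n_{g1},n_{g0}\ge2$. For such a stratum, apply
Neyman's formula to the null-imposed residuals:
\[
\hV^N_g=(n_gq_g)^2\Bigl(\frac{\widehat s_{g1}^{\,2}}{n_{g1}}
+\frac{\widehat s_{g0}^{\,2}}{n_{g0}}\Bigr),
\]
where $\widehat s_{gd}^{\,2}$ is the sample variance of $\te_i$ in arm $d$, with
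divisor $n_{gd}-1$. For other strata put $\hV_g^N=\Psi_g^2$. Let
$\hV^N=\sum_g\hV^N_g$. For distinct $i,j$ in a replicated stratum $g$, let
$\overline F_{ij}$ be the average of
\[
(M_{ii}-M_{ik})(M_{jj}-M_{jl})+(M_{ij}-M_{jk})(M_{ij}-M_{il})
\]
over ordered pairs of distinct $k,l\in g\setminus\{i,j\}$.

\begin{theorem}[Exact filter under complete and stratified randomization]
\label{thm:count}
For $i\ne j$, put $F^N_{ij}=F_{ij}$ if the units are in different strata,
$F^N_{ij}=q_g^2\overline F_{ij}\,n_g/(n_g-1)$ if they share a replicated stratum
$g$, and $F^N_{ij}=0$ otherwise. Then
$\EF[\hV^N-S^2]=-\sum_{i\ne j}F^N_{ij}t_it_j$. Under Assumption~\ref{ass:block} and
$H_0$,
\[
\boxed{\;E\hV^N-V=-\sum_{i\ne j}F^N_{ij}\Cov(\tau_i,\tau_j).\;}
\]
If there is one stratum, $M=M_W$, and $W$ contains an intercept, then
\begin{equation}\label{eq:closed}
\overline F_{ij}=M_{ii}M_{jj}+M_{ij}^2
+\frac{2(M_{ii}+M_{ij})(M_{jj}+M_{ij})}{n-3}
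+\frac{2M_{ij}(M_{ii}+M_{jj}-1)}{(n-2)(n-3)} .
\end{equation}
\end{theorem}

Baseline outcomes again cancel exactly, and $\overline F_{ij}$ does not depend on
the number treated. HH observe that fixing the count can change the variance of the
oracle score at first order, through a common shock to the baseline. By
\eqref{eq:closed}, it changes the filter weights of the feasible score by only
$O(1/n)$.

\section{Gaussian approximation without leverage conditions}\label{sec:gauss}

Let $\eta=u-\EF u$ and $a=M\EF u$, and let $\|\cdot\|_p$ denote the $L^p$ norm
conditional on $\F$.

\begin{assumption}[Assignment moments]\label{ass:mom}
There are a constant $C_0$ and an $\F$-measurable matrix $b=\diag(b_i)\succeq0$
such that, for all blocks $g,h$ (possibly equal), vectors $v$ and matrices $A$,
\[
\|v'Z_g\|_4\le C_0|v|,\qquad \|v'\eta_g\|_2\le C_0|b_{gg}v|,\qquad
\|Z_g'A\eta_h-\EF[Z_g'A\eta_h]\|_4\le C_0\|Ab_{hh}\|_F .
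\]
\end{assumption}

\begin{lemma}[Designs that satisfy the moment condition]\label{lem:designs}
Assumption~\ref{ass:mom} holds in each of the following cases.
\begin{enumerate}[label=(\roman*),nosep]
\item Block sizes and the norms $\|Z_i\|_8$ are bounded. Here $b_i=\|\eta_i\|_8$,
or $b_i=|t_i|$ if $Y_i=y_i+\tau_iD_i$.
\item The design is that of Section~\ref{sec:count}, with strata of any size and
$p_g\in[p_0,1-p_0]$ for a fixed $p_0>0$. Here $b_i=|t_i|$.
\end{enumerate}
\end{lemma}

With the convention $0/0=0$, define
\[
U=|a|^2+\sum_iM_{ii}b_i^2,\qquad
L=\sum_i\Bigl(\frac{a_i^4}{M_{ii}}+M_{ii}b_i^4\Bigr),\qquad \Lambda=(mL)^{1/2}.
\]
Division by $M_{ii}$ does not impose a leverage condition, because $a_i^2$ is
typically of order $M_{ii}$. Proposition~\ref{prop:prim} gives conditions under
which $U$ and $L$ are $O_p(r)$ for every control matrix. Put also
\[
\bar\mu=\sum_g\mu_g,\qquad s^2=\Var_\F(S),\qquad
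\mu'\kappa\mu=\sum_{g,h}\kappa_{gh}\mu_g\mu_h,\qquad
\overline V_\kappa=s^2+\mu'\kappa\mu-\sum_{g\ne h}(1-\kappa_{gh})\chi_{gh}.
\]
For singleton blocks, the last term of $\overline V_\kappa$ can be removed by using
\begin{equation}\label{eq:plus}
\hV^+_\kappa=\hV_\kappa+\sum_{i\ne j}(1-\kappa_{ij})\,
\frac{M_{ij}^2}{M_{ii}M_{jj}+M_{ij}^2}\,\psi_i\psi_j .
\end{equation}
We write $d_W$ and $d_{BL}$ for the $1$-Wasserstein and bounded Lipschitz
distances.

\begin{theorem}[Finite-sample bounds]\label{thm:gauss}
Let Assumptions~\ref{ass:block} and~\ref{ass:mom} hold. There is a constant $C$,
depending only on $C_0$, such that:
\begin{enumerate}[label=(\alph*)]
\item $d_W\{\mathrm{Law}(S\mid\F),N(\bar\mu,s^2)\}\le C(\Lambda U^2)^{1/6}$ and
$s^2\le CU$;
\item $\EF\hV_\kappa=\overline V_\kappa$ and
$\Var_\F(\hV_\kappa)\le C\Lambda(\Lambda+U+\mu'\kappa\mu)$;
\item for singleton blocks, $\EF\hV^+_\kappa=s^2+\mu'\kappa\mu$, and
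$\Var_\F(\hV_\kappa^+)$ obeys the bound in (b).
\end{enumerate}
\end{theorem}

We do not claim that the exponent in (a) is optimal. For limits, call a sequence of
designs \emph{regular} if it is of one of two types.
\begin{enumerate}[label=(\Roman*)]
\item Assumptions~\ref{ass:block} and~\ref{ass:mom} hold with a fixed $C_0$. Put
$s_\circ^2=s^2$.
\item The design is that of Section~\ref{sec:count}, with square-integrable
outcomes and a fixed number of strata $\mathcal S_1,\dots,\mathcal S_J$. Their
sizes $n_j$ diverge, $p_j\in[p_0,1-p_0]$, and $M$ annihilates the stratum
indicators. In this case we treat each unit as a block, take $b_i=|t_i|$, and
define $\Sigma$, $F$, $\mu$, $\chi$, $s$ and $V$ as if the $D_i$ were independent
with the same means. Put
\[
s_\circ^2=s^2-\sum_{j=1}^J\frac{(1-2p_j)^2}{n_jq_j}
\Bigl(\sum_{i\in\mathcal S_j}\mu_i\Bigr)^2 .
\]
\end{enumerate}

\begin{theorem}[Distributional filter]\label{thm:dist}
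Consider a regular sequence with $U+\mu'\kappa\mu=O_p(r)$ and $\Lambda=o_p(r)$.
Then $0\le s_\circ^2\le s^2$,
\[
d_{BL}\Bigl\{\mathrm{Law}\Bigl(\frac{S-\bar\mu}{\sqrt r}\Bigm|\F\Bigr),
N\Bigl(0,\frac{s_\circ^2}{r}\Bigr)\Bigr\}\pto0,
\qquad \hV_\kappa=\overline V_\kappa+o_p(r),
\]
and, for singleton blocks, $\hV^+_\kappa=s^2+\mu'\kappa\mu+o_p(r)$.
\end{theorem}

When unit effects are defined, $S$ therefore behaves like the weighted sum
$\sum_iB_{ii}t_i$ plus conditionally Gaussian noise. Baseline outcomes enter only
through the scale of that noise.

\section{Dependence correction with many controls}\label{sec:tests}

\begin{assumption}[Effects and scale]\label{ass:eff}
For constants $0<c<C<\infty$:
\begin{enumerate}[label=(\roman*),nosep]
\item $\max_i\sum_j|\Cov(\tau_i,\tau_j)|\le C$ and
$\max_{i,j}\sum_{k,l}|\operatorname{cum}(\tau_i,\tau_j,\tau_k,\tau_l)|\le C$;
\item $U=O_p(r)$, $\Lambda=o_p(r)$, $m=o(r)$, and $cr\le V\le Cr$;
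\item $s^2-Es^2=o_p(r)$ and
$d_{BL}\{\mathrm{Law}(\bar\mu/\sqrt r),N(0,\Var(\bar\mu)/r)\}\to0$.
\end{enumerate}
\end{assumption}

Part (iii) is the counterpart of Assumption 5(i) and (iii) in CHLS. It asks for a
law of large numbers for a second moment, and for a central limit theorem for the
effects alone. The latter is automatic for Gaussian effects.

\begin{theorem}[Size of the multiplier test]\label{thm:size}
Consider a regular sequence satisfying $H_0$ and Assumption~\ref{ass:eff}. Put
\[
R_\kappa=V^{-1}\sum_{i,j}(1-\kappa_{ij})F_{ij}\Cov(\tau_i,\tau_j).
\]
Then $S/\sqrt V\dto N(0,1)$ and $\hV_\kappa/V=1-R_\kappa+o_p(1)$. If
$R_\kappa\to\rho<1$, then
\[
\boxed{\;P(S^2>z^2\hV_\kappa)\to2\Phi\bigl(-z\sqrt{1-\rho}\bigr).\;}
\]
The limit equals $\alpha$ whenever
\begin{equation}\label{eq:cover}
\max_i\sum_j|1-\kappa_{ij}|\,|\Cov(\tau_i,\tau_j)|\to0 .
\end{equation}
\end{theorem}

Condition \eqref{eq:cover} involves neither the controls nor the baseline outcomes.
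It holds for a cluster kernel if effects in different clusters are uncorrelated.
With singleton blocks, it holds for the Bartlett kernel if the effects have a fixed
summable autocovariance and $m\to\infty$.

\begin{proposition}[Primitive conditions and necessity of $r\to\infty$]
\label{prop:prim}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $H_0$ hold with $Y_i=y_i+\tau_iD_i$. Let the design be nonrandom, have
bounded means $\pi_i$, and be as in Lemma~\ref{lem:designs} or of type (II).
Suppose the $2n$-vector $(y,\tau)$ satisfies the bounds in
Assumption~\ref{ass:eff}(i), and $\sum_i(M\,Ey)_i^4/M_{ii}=O(r)$. Then
\[
U+L=O_p(r),\qquad V=O(r),\qquad \Var(s^2)=O(r).
\]
If also $M=M_W$, $\Var(y\mid\tau)\succeq cI$ and $\tr B\ge cr$, then $V\ge c^2r$.
\item Let $M=M_W$, let assignment be iid, and let $\tau_i\equiv\beta_0$. If $r$ is
bounded, no estimator is ratio-consistent for $V$ under both $y\sim N(0,I)$ and
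$y\sim N(0,I+M)$.
\end{enumerate}
\end{proposition}

For example, take Bernoulli or completely randomized assignment with a fixed
treated fraction. Let $(y,\tau)$ be Gaussian as in (a), with $Ey$ in the span of
$W$. Then Theorem~\ref{thm:size} applies to \emph{every} sequence of control
matrices that contain an intercept and satisfy $m=o(n-K)$. In particular, add an
independent iid normal baseline to Corollary~\ref{cor:range}(ii) and use Bernoulli
assignment. For $\theta$ slightly above $1/2$, the iid test over-rejects in the
limit although $\Delta_{\tau,n}$ is negative.

\begin{remark}[Centering at the sample mean]
With iid assignment and an intercept, one may center $D_i$ at $\bar D$, as HH do.
This leaves $S$ unchanged. It changes $\hV_\kappa^{1/2}$ by at most
$|\bar D-\pi_1|\sqrt m\,|\te|$, which is $O_p(\sqrt{mr/n})=o_p(\sqrt r)$ because
$\EF|\te|^2\le CU$. Theorem~\ref{thm:size} is unaffected.
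\end{remark}

\subsection{Effects that vary with the controls}\label{sec:het}

Now let $M$ and $\Sigma$ be random and related to the effects in any way. Given
$\F$, the score is centered at
\[
\beta_\F=\frac{\sum_iB_{ii}\tau_i}{\sum_iB_{ii}} .
\]
For singleton blocks the weights $B_{ii}=\Sigma_{ii}M_{ii}$ are known and
nonnegative. If they are equal, $\beta_\F$ is the sample average effect. In general
it is a weighted average.

\begin{theorem}[Inference under unrestricted heterogeneity]\label{thm:het}
Consider a regular sequence with singleton blocks, $U=O_p(r)$ and
$\Lambda=o_p(r)$.
\begin{enumerate}[label=(\alph*)]
\item Let $\beta_0=\beta_\F$ and $\kappa=I$. If $P(s^2+|\mu|^2\ge cr)\to1$ for some
$c>0$, then
\[
\limsup_nP(S^2>z^2\hV_I^+)\le\alpha .
\]
\item For type (I), suppose $\bar\mu/\sqrt r\dto N(0,\sigma_1^2)$,
$\mu'\kappa\mu/r\pto\sigma_1^2$ and $s^2/r\pto\sigma_2^2$, where
$\sigma_1^2+\sigma_2^2>0$. Then $P(S^2>z^2\hV^+_\kappa)\to\alpha$.
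\end{enumerate}
\end{theorem}

Inverting the test in (a) gives a confidence set for $\beta_\F$ under arbitrary
dependence. Part (b) concerns a population target. It says that a kernel that would
work if the weighted effects $\mu_i$ were observed also works on the feasible
scores.

\section{Conclusion}

The covariance filter does not depend on a linearization. It holds exactly for the
product of the centered assignment and the null-imposed residual, with any number
of controls and under the common randomization designs. The controls and the design
determine the weight of each treatment-effect covariance. They do not bring
baseline covariances back into the variance gap.

Two limits should be noted. The identities cover all stratified designs, but the
limit theory requires either strata of size $o(r)$ or a fixed number of strata.
Also, superpopulation inference still needs a kernel that covers the dependence of
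the effects. The impossibility theorem of HH shows that marginal information cannot
replace it.

\appendix

\section{Proofs of the covariance identities}

\subsection{Proof of Theorem~\ref{thm:filter}}
Condition on $\F$, and write $\Psi_g=\sum_kZ_g'M_{gk}u_k$, where $k$ ranges over
blocks. If $k\ne g$, then $u_k$ does not involve $D_g$ and the term has mean zero.
Hence $\EF\Psi_g=\mu_g$. For $g\ne h$,
\[
\Psi_g\Psi_h=\sum_{k,l}(Z_g'M_{gk}u_k)(Z_h'M_{hl}u_l),
\]
and every term is integrable. If $g\notin\{k,l\}$, the term is linear in $Z_g$ with
a coefficient that does not involve $D_g$, so its mean is zero. The same holds if
$h\notin\{k,l\}$. Two terms remain. The term $(k,l)=(g,h)$ has mean $\mu_g\mu_h$ by
independence. The term $(k,l)=(h,g)$ equals
$\tr\{M_{gh}(u_hZ_h')M_{hg}(u_gZ_g')\}$ and has mean $\chi_{gh}$. This proves
\eqref{eq:cross}.

Since $\Sigma$ is block diagonal, $B_{gh}=\Sigma_{gg}M_{gh}$. If
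$\Theta_g=\diag(t_g)\Sigma_{gg}$, cyclicity of the trace gives
\[
\mu_g=\tr\{B_{gg}\diag(t_g)\},\qquad
\chi_{gh}=\tr\{B_{gh}\diag(t_h)B_{hg}\diag(t_g)\},
\]
which are the stated sums. The conditional identity follows from
$S^2-\hV_\kappa=\sum_{g\ne h}(1-\kappa_{gh})\Psi_g\Psi_h$. Under $H_0$ we have
$ES=0$ and $E[t_it_j]=\Cov(\tau_i,\tau_j)$, so taking expectations completes the
proof. \qed

\subsection{Proof of Corollary~\ref{cor:range}}
(i) Let $P=I-M$. For $i\ne j$, the bound $P_{ij}^2\le P_{ii}P_{jj}$ gives
\[
1-M_{ii}M_{jj}-M_{ij}^2=P_{ii}+P_{jj}-P_{ii}P_{jj}-P_{ij}^2\in[0,P_{ii}+P_{jj}].
\]
Multiply by $|\Cov(\tau_i,\tau_j)|/n$, sum, and use $\tr P=K$.

(ii) The autocovariances at lags one and two are $1-\theta$ and $-\theta$, and later
ones vanish. This gives the first limit. The weight $M_{ii}M_{jj}+M_{ij}^2$ equals
$1/4$ for units in different pairs and $1/2$ within a pair. Among the $n'$ unpaired
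units it is $1+O(1/n')$. Only boundedly many correlated terms link paired to
unpaired units. Hence
\[
(r/n)^2\Delta_{M,n}\to\frac{2k}4\{(2-4\theta)+(1-\theta)\}+(1-2k)(2-4\theta),
\]
which is the second limit. \qed

\subsection{Proof of Theorem~\ref{thm:count}}
Condition on $\F$. Theorem~\ref{thm:filter} handles products from different strata.
It remains to compute $\EF[\Psi_g^2-\hV_g^N]$ for a replicated stratum.

The score $\Psi_g$ is $n_gq_g$ times the difference between the two arm means of
$\te$. In arm $d$, the average of $\te_i\te_j$ over distinct $i,j$ is the squared
arm mean minus $\widehat s_{gd}^{\,2}/n_{gd}$. Therefore
$(\Psi_g^2-\hV_g^N)/(n_gq_g)^2$ is the average of $(\te_i-\te_k)(\te_j-\te_l)$ over
distinct treated $i,j$ and distinct controls $k,l$ in the stratum. The number of
such quadruples is nonrandom, and every ordered quadruple of distinct units is
equally likely to be one of them. Its expectation is thus the average, over all
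ordered quadruples of distinct units in $g$, of
\[
\EF[(\te_i-\te_k)(\te_j-\te_l)\mid D_i=D_j=1,\ D_k=D_l=0].
\]
Exchanging the labels $i\leftrightarrow k$ and $j\leftrightarrow l$ shows that this
average equals the average of
\begin{equation}\label{eq:pairs}
\EF[(D_i-D_k)(\te_i-\te_k)\,(D_j-D_l)(\te_j-\te_l)\mid D_i\ne D_k,\ D_j\ne D_l].
\end{equation}

In \eqref{eq:pairs}, condition further on all other assignments. The pairs
$\{i,k\}$ and $\{j,l\}$ are then independent blocks, and in each of them a fair
coin selects the treated unit. In this conditional design the score of $\{i,k\}$ is
$\frac12(D_i-D_k)(\te_i-\te_k)$. The matrix $B$ has entries
\[
B_{ii}=\tfrac14(M_{ii}-M_{ik}),\quad B_{jj}=\tfrac14(M_{jj}-M_{jl}),\quad
B_{ij}=\tfrac14(M_{ij}-M_{jk}),\quad B_{ji}=\tfrac14(M_{ij}-M_{il}),
\]
and the entries involving $k$ or $l$ are obtained by relabeling. They do not depend
on the assignments that were fixed. By Theorem~\ref{thm:filter}, \eqref{eq:pairs}
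equals
\[
4\sum_{i'\in\{i,k\}}\sum_{j'\in\{j,l\}}
(B_{i'i'}B_{j'j'}+B_{i'j'}B_{j'i'})t_{i'}t_{j'} .
\]
The four summands have the same average over quadruples. Hence
\[
\frac{\EF[\Psi_g^2-\hV_g^N]}{(n_gq_g)^2}
=\frac1{n_g(n_g-1)}\sum_{i\ne j\in g}\overline F_{ij}t_it_j .
\]
This proves the conditional identity, and the boxed identity follows as before.

For \eqref{eq:closed}, write $x=M_{ii}$, $y=M_{jj}$ and $w=M_{ij}$. Since
$M\mathbf 1=0$ and $M^2=M$, the sums over $k\notin\{i,j\}$ satisfy
\[
\sum M_{ik}=-(x+w),\qquad \sum M_{jk}=-(y+w),\qquad \sum M_{ik}M_{jk}=w(1-x-y).
\]
Expanding the definition of $\overline F_{ij}$ gives
\[
\overline F_{ij}=xy+w^2+\frac{2(x+w)(y+w)}{n-2}
+\frac{2\{(x+w)(y+w)-w(1-x-y)\}}{(n-2)(n-3)},
\]
which simplifies to \eqref{eq:closed}. \qed

\section{Proofs of the Gaussian approximation}

\begin{lemma}[Sums of conditionally centered scores]\label{lem:core}
Let the $X_g$ be independent. Let $l_g$ be a centered function of $X_g$, and let
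$x_g$ be a centered vector function of $X_g$ with identity covariance. For a block
matrix $H$ with zero diagonal blocks, put $\zeta_{gh}=x_g'H_{gh}x_h$ and
$f_g=l_g+\sum_h\zeta_{gh}$. Suppose
\[
\|l_g\|_4^2+\sum_h\bigl(\|\zeta_{gh}\|_4^2+\|\zeta_{hg}\|_4^2\bigr)\le w_g<\infty,
\]
and set $w=\sum_gw_g$ and $\lambda=\max_gw_g+\|H\|^2$. Then, for a universal
constant $C$, all numbers $c_g$, and all symmetric arrays $k_{gh}$:
\begin{enumerate}[label=(\roman*)]
\item $\|f_g\|_4^2\le Cw_g$ and $\Var(\sum_gc_gf_g)\le2\sum_gc_g^2w_g$;
\item $\Var(\sum_{g\ne h}k_{gh}f_gf_h)\le C\sum_{g\ne h}k_{gh}^2w_gw_h$;
\item $\Var(\sum_gf_g^2)\le C\lambda w$;
\item $f=\sum_gf_g$ satisfies $d_W\{\mathrm{Law}(f),N(0,\Var f)\}\le
C(\lambda w^2)^{1/6}$.
\end{enumerate}
\end{lemma}

\paragraph{Proof.}
Let $E_g$ integrate out $X_g$, and let $Q_g=1-E_g$. A square-integrable function is
the orthogonal sum of its Hoeffding components, obtained by applying
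$\prod_{g\in A}Q_g\prod_{g\notin A}E_g$ for each set of blocks $A$. Suppose that,
for every $A$, at most $k$ of the functions $\phi_\iota$ have a nonzero
$A$-component. Then Cauchy--Schwarz, applied to each component, gives
\begin{equation}\label{eq:overlap}
E\Bigl(\sum_\iota\phi_\iota\Bigr)^2\le k\sum_\iota E\phi_\iota^2 .
\end{equation}

\emph{Part (i).} Given $X_g$, the $\zeta_{gh}$ are independent and centered. Hence
\[
E\Bigl(\sum_h\zeta_{gh}\Bigr)^4\le3E\Bigl(\sum_h\zeta_{gh}^2\Bigr)^2\le3w_g^2,
\]
which gives the first claim. The components of $f_g$ belong to sets of size at most
two that contain $g$, and $Ef_g^2\le w_g$. Apply \eqref{eq:overlap} with $k=2$.

\emph{Part (ii).} Decompose $f_gf_h$ using $1=Q_gQ_h+Q_gE_h+E_gQ_h+E_gE_h$. The
components of $Q_gQ_h(f_gf_h)$ belong to sets of size at most four that contain $g$
and $h$. By \eqref{eq:overlap} with $k=12$ and by (i), these terms contribute at
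most $C\sum k_{gh}^2w_gw_h$.

Next, $E_hf_h=0$ and $f_g-\zeta_{gh}$ does not involve $X_h$. Therefore
\[
E_h(f_gf_h)=E_h(\zeta_{gh}f_h),\qquad E_gE_h(f_gf_h)=E(\zeta_{gh}\zeta_{hg}).
\]
The second expression is constant. The function
$\phi_g=\sum_{h\ne g}k_{gh}Q_gE_h(\zeta_{gh}f_h)$ has components only on sets of
size at most two that contain $g$. Moreover,
\[
\|\phi_g\|_2\le\sum_{h\ne g}|k_{gh}|\,\|\zeta_{gh}\|_4\|f_h\|_4
\le Cw_g^{1/2}\Bigl(\sum_{h\ne g}k_{gh}^2w_h\Bigr)^{1/2}.
\]
Apply \eqref{eq:overlap} with $k=2$. The terms $E_gQ_h$ have the same sum, by
symmetry.

\emph{Part (iii).} By \eqref{eq:overlap} with $k=3$,
$\Var(\sum_gQ_gf_g^2)\le C\sum_gw_g^2\le C\lambda w$. Let $x$ stack the $x_g$, and
let $c$ stack the vectors $E[l_gx_g]$. Bessel's inequality gives $|c|^2\le w$, and
\[
\sum_gE_gf_g^2=\sum_gEl_g^2+2c'Hx+x'H'Hx .
\]
The linear term has variance at most $4\|H\|^2w$. The off-diagonal blocks of $H'H$
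contribute a variance of at most $2\|H'H\|_F^2\le2\|H\|^2w$, because
$\|H\|_F^2=\sum_{g,h}E\zeta_{gh}^2\le w$. The diagonal terms
$x_h'(H'H)_{hh}x_h=\sum_gE_g\zeta_{gh}^2$ are independent across $h$ and have $L^2$
norm at most $w_h$. Their sum has variance at most $\lambda w$.

\emph{Part (iv).} Let $\sigma^2=\Var f$. By (i), $\sigma^2\le2w$, and we may assume
$\sigma>0$. Put
\[
\delta_g=Q_gf=l_g+\sum_h(\zeta_{gh}+\zeta_{hg}).
\]
Since $E_gf_g=0$, the variable $f_g$ is orthogonal to every square-integrable
function of $f-\delta_g=E_gf$. In particular $E\sum_gf_g\delta_g=\sigma^2$.

For a $1$-Lipschitz test function, the solution $\varphi$ of the normal Stein
equation satisfies $|\varphi'|\le1$ and $|\varphi''|\le2$
\citep[Lemma 2.4]{CGS}. A Taylor expansion in
\[
E[f\varphi(f/\sigma)]
=\sum_gE\bigl[f_g\{\varphi(f/\sigma)-\varphi((f-\delta_g)/\sigma)\}\bigr]
\]
therefore yields
\[
d_W\{\mathrm{Law}(f),N(0,\sigma^2)\}
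\le\frac1\sigma\Var\Bigl(\sum_gf_g\delta_g\Bigr)^{1/2}
+\frac1{\sigma^2}\sum_gE[|f_g|\delta_g^2] .
\]
The families $\delta_g+f_g$ and $\delta_g-f_g$ have the form in the lemma, with
matrices $2H+H'$ and $H'$ and with weights $10w_g$. By polarization and (iii), the
variance above is at most $C\lambda w$. By (i), the last sum is at most
$C\sum_gw_g^{3/2}\le C\lambda^{1/2}w$. Since $\sigma^2\le2w$, the distance is at
most $C\lambda^{1/2}w/\sigma^2$. It is also at most $2\sigma$. The geometric mean of
these two bounds, with weights $1/3$ and $2/3$, proves (iv). \qed

\medskip
We shall use hypercontractivity in the following form
\citep[Theorem 10.21]{OD}. If $f$ is a polynomial of degree at most $k$ in
independent Bernoulli variables with means in $[p_0,1-p_0]$, then
$\|f\|_p\le C(k,p,p_0)\|f\|_2$ for each finite $p\ge2$.

\begin{lemma}[Conditioning on the counts]\label{lem:slice}
Let the $D_i$ be independent Bernoulli variables with mean $p_j\in[p_0,1-p_0]$ on
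$\mathcal S_j$, $j\le J$, where each $n_jp_j$ is an integer. Put
$\nu_j=\sum_{i\in\mathcal S_j}Z_i/\sqrt{n_jq_j}$. If $f$ is a polynomial in $D$ of
degree at most $k$, then $E[f\mid\nu]$ is a polynomial in $\nu$ of degree at most
$k$, and
\[
|E[f\mid\nu=0]|\le C(k,J,p_0)\,E|f| .
\]
\end{lemma}

\paragraph{Proof.}
Given that $x$ units of stratum $j$ are treated, a product of $l$ distinct
assignments in it has mean
$x(x-1)\cdots(x-l+1)/\{n_j(n_j-1)\cdots(n_j-l+1)\}$. This proves the first claim.

We next show that $|\varphi(0)|\le CE|\varphi(\nu_j)|$ for all univariate
polynomials $\varphi$ of degree at most $k$, uniformly in $n_j$ and $p_j$. If not,
there is a sequence of strata and of polynomials with unit coefficient norm along
which $E|\varphi(\nu_j)|/|\varphi(0)|\to0$. This ratio is at least
$P(\nu_j=0)\ge p_0^{n_j}$, so $n_j\to\infty$ and $\nu_j$ converges in law to a
standard normal variable $\Gamma$. Along a subsequence the polynomials converge to
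some $\varphi_\infty\ne0$. Since $|\varphi(0)|\le1$, Fatou's lemma gives
$E|\varphi_\infty(\Gamma)|=0$, a contradiction.

The $\nu_j$ are independent. Applying the univariate bound to one coordinate at a
time gives $|E[f\mid\nu=0]|\le C^JE|E[f\mid\nu]|\le C^JE|f|$. \qed

\subsection{Proof of Lemma~\ref{lem:designs}}
In case (i), use the triangle inequality, the bound
$\|Z_i\eta_j\|_4\le\|Z_i\|_8\|\eta_j\|_8$, and Cauchy--Schwarz over the boundedly
many entries. If $Y_i=y_i+\tau_iD_i$, then $\eta_i=t_iZ_i$.

In case (ii), first let the $D_i$ be independent with the same means. The variables
$v'Z_g$, $v'\eta_g$ and $Z_g'A\eta_h-E[Z_g'A\eta_h]$ are polynomials of degree at
most two. A direct computation gives the required bounds in $L^2$, and
hypercontractivity gives them in $L^4$. The fixed-count design is the law given
$\nu=0$. Apply Lemma~\ref{lem:slice}, with $J\le2$, to the fourth powers.
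Recentering at the fixed-count mean at most doubles an $L^4$ norm. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}
Condition on $\F$.

\paragraph{Step 1: representation and weights.}
We have $\Psi_g=\mu_g+f_g$, where
\[
f_g=l_g+\sum_{h\ne g}Z_g'M_{gh}\eta_h,\qquad l_g=Z_g'a_g+Z_g'M_{gg}\eta_g-\mu_g .
\]
Let $x_g$ be an orthonormal basis of the span, in $L^2$, of the entries of $Z_g$
and $\eta_g$. Then $Z=A_1x$ and $\eta=A_2x$ for block-diagonal matrices with
$A_1A_1'\preceq C_0^2I$ and $A_2A_2'\preceq C_0^2b^2$. The $f_g$ have the form in
Lemma~\ref{lem:core}, where $H$ is $A_1'MA_2$ with its diagonal blocks deleted.

Since $M^2\preceq M$, we have $\sum_jM_{ij}^2\le M_{ii}\le1$. By
Assumption~\ref{ass:mom} we may therefore take
\[
w_g=C\sum_{i\in g}v_i,\qquad v_i=a_i^2+\sum_jM_{ij}^2b_j^2+M_{ii}b_i^2 .
\]
Then $w\le CU$. If $M_{ii}=0$, row $i$ of $M$ vanishes and $v_i=0$. By
Cauchy--Schwarz, $(\sum_jM_{ij}^2b_j^2)^2\le M_{ii}\sum_jM_{ij}^2b_j^4$. Hence
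\begin{equation}\label{eq:v}
\sum_i\frac{v_i^2}{M_{ii}}\le6L,\qquad
\sum_{g,h}\kappa_{gh}^2w_gw_h\le C\sum_{i,j}|\kappa_{ij}|v_iv_j
\le Cm\sum_iv_i^2\le C\Lambda^2 .
\end{equation}
In particular $\max_gw_g\le C\Lambda$. Deleting diagonal blocks at most doubles an
operator norm, so
\[
\|H\|^4\le C\|Mb\|^4=C\|Mb^2M\|^2\le C\|Mb^2\|_F^2\le CL .
\]
Thus $\lambda\le C\Lambda$. Parts (i) and (iv) of Lemma~\ref{lem:core} give (a).

\paragraph{Step 2: the kernel estimator.}
The formula for $\EF\hV_\kappa$ follows from \eqref{eq:cross} and
$\EF S^2=s^2+\bar\mu^2$. View $\kappa$ as a matrix indexed by blocks, and write
\[
\hV_\kappa=\mu'\kappa\mu+2\sum_g(\kappa\mu)_gf_g+\sum_gf_g^2
+\sum_{g\ne h}\kappa_{gh}f_gf_h .
\]
By Lemma~\ref{lem:core} and \eqref{eq:v}, the last two sums have variances at most
$C\Lambda U$ and $C\Lambda^2$. Let $\mathsf W=\diag(w_g)$. Since $\kappa$ is
positive semidefinite,
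\[
\sum_gw_g(\kappa\mu)_g^2
\le\|\mathsf W^{1/2}\kappa\mathsf W^{1/2}\|\,\mu'\kappa\mu
\le C\Lambda\,\mu'\kappa\mu,
\]
where \eqref{eq:v} bounds the Frobenius norm. Lemma~\ref{lem:core}(i) now bounds
the variance of the linear term. This proves (b).

\paragraph{Step 3: the corrected estimator.}
For singleton blocks, \eqref{eq:cross} reads
$\EF[\psi_i\psi_j]=(M_{ii}M_{jj}+M_{ij}^2)\Theta_i\Theta_j$, and
$\chi_{ij}=M_{ij}^2\Theta_i\Theta_j$. The sum added in \eqref{eq:plus} therefore
has mean $\sum_{i\ne j}(1-\kappa_{ij})\chi_{ij}$, which gives $\EF\hV_\kappa^+$.

Write that sum as $\sum_{i\ne j}k_{ij}(\mu_i+f_i)(\mu_j+f_j)$, omitting units with
$M_{ii}=0$. Here $|k_{ij}|\le2$ and $|k_{ij}|\le2M_{ij}^2/(M_{ii}M_{jj})$. For the
quadratic part,
\[
\sum_{i\ne j}k_{ij}^2v_iv_j
\le4\sum_{i,j}M_{ij}^2\frac{v_i}{M_{ii}}\frac{v_j}{M_{jj}}
\le4\sum_i\frac{v_i^2}{M_{ii}}\le24L .
\]
For the linear part, $|\mu_j|=M_{jj}|\Theta_j|\le C_0^2M_{jj}b_j$, so
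\[
\Bigl|\sum_{j\ne i}k_{ij}\mu_j\Bigr|\le\frac{C}{M_{ii}}\sum_jM_{ij}^2b_j
\le C\Bigl(\frac{v_i}{M_{ii}}\Bigr)^{1/2}.
\]
By Lemma~\ref{lem:core}(i)--(ii) and \eqref{eq:v}, the added sum has variance at
most $CL\le C\Lambda^2$. This proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:dist}}
For type (I), the claims follow from Theorem~\ref{thm:gauss} and the conditional
Chebyshev inequality.

For type (II), condition on $\F$ and compute expectations under the independent
design. The actual design is its law given $\nu=0$. The variable
$(\hV_\kappa-\overline V_\kappa)^2$ is a polynomial in $D$ of degree at most eight.
By Lemma~\ref{lem:slice}, its mean under the actual design obeys the bound in
Theorem~\ref{thm:gauss}(b), with a larger constant. The same applies to
$\hV_\kappa^+$. This proves the claims about the variance estimators.

For $i\in\mathcal S_j$ we have $Z_i^2=q_j+(1-2p_j)Z_i$, so
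$l_i=Z_i\{a_i+(1-2p_j)M_{ii}t_i\}$. Also $\sum_{i\in\mathcal S_j}a_i=0$, because
$M$ annihilates the stratum indicator. Hence
\[
c_j:=\Cov(S,\nu_j)=\frac{1-2p_j}{\sqrt{n_jq_j}}\sum_{i\in\mathcal S_j}\mu_i .
\]
Let $X=(S-\bar\mu-\sum_jc_j\nu_j)/\sqrt r$. It is uncorrelated with $\nu$ and has
variance $s_\circ^2/r$, which shows that $s_\circ^2\ge0$. On the event $\nu=0$ it
equals $(S-\bar\mu)/\sqrt r$.

It suffices to treat deterministic sequences of arrays with $U=O(r)$ and
$\Lambda=o(r)$. Passing to a subsequence, we may assume that the covariance matrix
of $((S-\bar\mu)/\sqrt r,\nu)$ converges and that $s_\circ^2/r\to\sigma^2$. Any
fixed linear combination of this vector has the form in Lemma~\ref{lem:core}, with
weight $C(w_i/r+1/n_j)$ for $i\in\mathcal S_j$. For it, $w=O(1)$ and $\lambda\to0$.
By part (iv) of that lemma and the Cram\'er--Wold device,
\[
(X,\nu)\dto(\sigma\Gamma_0,\Gamma),
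\]
where $\Gamma_0$ and the $J$ entries of $\Gamma$ are independent standard normal
variables. By hypercontractivity, all mixed moments converge as well.

Fix an integer $k\ge1$. By Lemma~\ref{lem:slice},
$\varphi_n(\nu)=E[X^k\mid\nu]-E(\sigma\Gamma_0)^k$ is a polynomial of degree at
most $2k$. Convergence of mixed moments gives $E[\varphi_n(\nu)e(\nu)]\to0$ for
every monomial $e$ of degree at most $2k$. The Gram matrix of these monomials
converges to their Gram matrix under $\Gamma$, which is nonsingular. Hence all
coefficients of $\varphi_n$ tend to zero, and so
\[
E[X^k\mid\nu=0]\to E(\sigma\Gamma_0)^k .
\]
By the method of moments, $X$ converges in law to $N(0,\sigma^2)$ under the actual
design. \qed

\section{Proofs of the results on tests}

We use one elementary bound. Let a centered vector $x$, with covariance matrix
$\Omega$, satisfy the bounds in Assumption~\ref{ass:eff}(i). Then
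$\|\Omega\|\le C$, and for every symmetric matrix $A$,
\begin{equation}\label{eq:quad}
\Var(x'Ax)=2\tr(A\Omega A\Omega)
+\sum_{i,j,k,l}A_{ij}A_{kl}\operatorname{cum}(x_i,x_j,x_k,x_l)\le C\|A\|_F^2 ,
\end{equation}
because $2|A_{ij}A_{kl}|\le A_{ij}^2+A_{kl}^2$. Taking $A=vv'$ gives
$E(v'x)^4\le C|v|^4$.

\subsection{Proof of Theorem~\ref{thm:size}}
Since $\|\Sigma\|\le C$, we have $|B_{ij}|\le C$ and $\|B\|_F^2\le Cr$. Therefore
\[
E[\mu'\kappa\mu]\le\sum_{i,j}|B_{ii}B_{jj}\Cov(\tau_i,\tau_j)|\le Cr,
\]
and Theorem~\ref{thm:dist} applies. For type (II), the same bound gives
$E[s^2-s_\circ^2]\le C\sum_jr/n_j=o(r)$. For either type, then,
$s_\circ^2=Es^2+o_p(r)$. For each real $x$, Theorem~\ref{thm:dist} yields
\[
\EF e^{\mathrm ixS/\sqrt r}
=e^{\mathrm ix\bar\mu/\sqrt r}\,e^{-x^2Es^2/(2r)}+o_p(1).
\]
Take expectations, and use Assumption~\ref{ass:eff}(iii) together with
$V=Es^2+\Var(\bar\mu)$. The characteristic function of $S/\sqrt r$ is
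$e^{-x^2V/(2r)}+o(1)$. As $c\le V/r\le C$, a subsequence argument gives
$S/\sqrt V\dto N(0,1)$.

Next, $\overline V_\kappa=s^2+t'At$, where
\[
A_{ij}=\kappa_{ij}B_{ii}B_{jj}-(1-\kappa_{ij})B_{ij}B_{ji},\qquad
\|A\|_F^2\le Cm\|B\|_F^2\le Cmr=o(r^2).
\]
By \eqref{eq:quad} and Assumption~\ref{ass:eff}(iii),
$\overline V_\kappa=E\overline V_\kappa+o_p(r)$. Theorem~\ref{thm:filter} gives
$E\overline V_\kappa=V(1-R_\kappa)$. Hence $\hV_\kappa/V=1-R_\kappa+o_p(1)$, and
Slutsky's theorem gives the rejection probability. Finally, if $\epsilon_n$ denotes
the maximum in \eqref{eq:cover}, then
$V|R_\kappa|\le2\epsilon_n\|B\|_F^2\le C\epsilon_nr$. So \eqref{eq:cover} implies
$R_\kappa\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:prim}}
(a) Here $b_i=|t_i|$ and $a=M\{y+\diag(\pi)t\}$. The variable $a_i-Ea_i$ is a linear
form in $(y-Ey,t)$ whose coefficient vector has squared norm at most $CM_{ii}$. By
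the consequence of \eqref{eq:quad},
\[
Ea_i^4\le C\{(M\,Ey)_i^4+M_{ii}^2\},\qquad Et_i^4\le C .
\]
Hence $EL=O(r)$. By Cauchy--Schwarz, $U^2\le2rL$ and $|M\,Ey|^2=O(r)$. It follows
that $EU=O(r)$ and $V=Es^2+\Var(\bar\mu)=O(r)$.

The variable $S-\bar\mu$ is linear in $x=(y,t)$, and the design is nonrandom. Thus
$s^2=x'Px$ for a nonrandom positive semidefinite matrix $P$. The bound $s^2\le CU$
holds for every value of $x$, and $U$ is also a quadratic form in $x$. Comparing the
two forms gives
\[
\|P\|\le C,\qquad \tr P\le Cr,\qquad (Ex)'P(Ex)\le C|M\,Ey|^2=O(r).
\]
By \eqref{eq:quad}, $\Var(s^2)\le C\|P\|_F^2+C|P\,Ex|^2=O(r)$. For the last claim,
$D$ is independent of $(y,\tau)$, so
\[
V\ge E\Var(S\mid D,\tau)\ge cE|MZ|^2=c\tr B\ge c^2r .
\]

(b) The two values of $V$ are $\sigma_D^2r$ and $2\sigma_D^2r$. A ratio-consistent
estimator would therefore give a test between the two laws with both error
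probabilities tending to zero. The likelihood ratio depends only on $|My|^2$, which
is distributed as $\chi_r^2$ or $2\chi_r^2$. For bounded $r$, the total variation
distance between these two laws is bounded away from one. No such test exists. \qed

\subsection{Proof of Theorem~\ref{thm:het}}
(a) The conditional results allow $\beta_0$ to be $\F$-measurable. At
$\beta_0=\beta_\F$ we have $\bar\mu=0$. Also $|\mu|^2\le CU$, because
$|\mu_i|\le CM_{ii}b_i$. Put $\omega^2=s^2+|\mu|^2$. By Theorem~\ref{thm:dist},
$\hV_I^+/\omega^2\pto1$, and the conditional law of $S/\omega$ is at bounded
Lipschitz distance $o_p(1)$ from $N(0,s_\circ^2/\omega^2)$. This normal law has
variance at most one. For every $\epsilon\in(0,z)$, the upper limit of the rejection
probability is therefore at most $2\Phi(-z+\epsilon)$. Let $\epsilon\to0$.

(b) Theorem~\ref{thm:dist} gives $\hV^+_\kappa/r\pto\sigma_1^2+\sigma_2^2$. The
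characteristic-function argument in the proof of Theorem~\ref{thm:size} gives
$S/\sqrt r\dto N(0,\sigma_1^2+\sigma_2^2)$. Apply Slutsky's theorem. \qed

\end{document}
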